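\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
{\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{Lowering the Arity of a Piecewise Linear Function by One Can Cost
Superpolynomially Many Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A continuous piecewise linear function is a linear combination of maxima of
affine-linear functions, and it is known how many arguments these maxima must
have. We study how many summands are needed. The function
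$\max(0,x_1,\dots,x_n)+(-1)^n\max(0,-x_1,\dots,-x_n)$ consists of two maxima
with $n+1$ arguments, and it can be rewritten with at most $3\cdot2^{n/2}$
maxima of at most $n$ arguments. We prove that every such rewriting has
$n^{\Omega(\log n/\log\log n)}$ summands, no matter which real affine-linear
arguments are used. We derive two consequences. First, the same lower bound
holds for expressing a certain maximum of $n+2$ affine-linear functions on
$\R^n$ by maxima whose arguments have affinely independent derivatives, which is
the form computed by an algorithm of Koutschan, Moser, Ponomarchuk and Schicho.
Second, the function $\max(x_1,\dots,x_n,\min(y_1,\dots,y_n))$, for which two
summands with at most $n^2+1$ arguments suffice, needs superpolynomially many
summands with at most $n^{2-\varepsilon}$ arguments, for every fixed
$0<\varepsilon<1$.
\end{abstract}

\section{Introduction}

A maxout neuron of rank $k$ evaluates $k$ affine-linear functions of its input
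and returns the largest value~\cite{Goodfellow}. A network with one hidden layer
of $N$ such neurons therefore computes a linear combination of $N$ maxima of
arity~$k$. For a continuous piecewise linear function $f\colon\R^n\to\R$, we
define the \emph{length} $L_k(f)$ as the least $N$ such that $f$ equals, on all
of $\R^n$, a real linear combination of $N$ maxima of at most $k$ affine-linear
functions. If there is no such $N$, then $L_k(f)=\infty$.

It is well understood when the length is finite. Wang and Sun~\cite{WS} proved
that $k=n+1$ always suffices. Koutschan, Moser, Ponomarchuk and
Schicho~\cite{KMPS} gave a new proof and an algorithm, \textit{reduceMax}. They
also showed that $k=n$ does not suffice for $\max(0,x_1,\dots,x_n)$; this was
found independently in~\cite{HBDS}. The smallest admissible $k$ for a given
function is determined in~\cite{KPS}.

The identity behind \textit{reduceMax} removes one argument from a maximum, and
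it may create $2^{n+1}-1$ summands in doing so. One may hope that a better
identity, with freely chosen arguments, lowers the arity by one at polynomial
cost whenever it can be lowered at all. We show that there is no such identity.
Our example is
\[ f_n:=\max(0,x_1,\dots,x_n)+(-1)^n\max(0,-x_1,\dots,-x_n), \]
whose case $n=2$ is \cite[Example~I.1]{KPS}. We prove
\[ L_{n+1}(f_n)\le 2,\qquad
   n^{\Omega(\log n/\log\log n)}\le L_n(f_n)\le 3\cdot2^{n/2}. \]
Thus a network with two maxout neurons of rank $n+1$ can be simulated by one
hidden layer of rank~$n$, but only with superpolynomial width. The lower bound
also applies to the functions
\begin{align*}
 q_n&:=\max(1,x_1,\dots,x_n,-x_1-\dots-x_n),\\
 g_n&:=\max(x_1,\dots,x_n,\min(y_1,\dots,y_n)).
\end{align*}
For $q_n$ we assume that the arguments of each summand have affinely independent
derivatives, as they do in the output of \textit{reduceMax}
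\cite[Remark~2.5]{KMPS}. For $g_n$ we admit all maxima with at most
$n^{2-\varepsilon}$ arguments, where $0<\varepsilon<1$ is fixed, and here the
exponent~$2$ is optimal.

We are not aware of an earlier superpolynomial gap between finite lengths for two
consecutive arities. Counting linear regions, for which sharp bounds are given
in~\cite{MRZ}, cannot produce it for $f_n$, which has at most $n(n+1)$ regions.
The closest quantitative work concerns ReLU networks. Two hidden layers compute
every continuous piecewise linear function~\cite{BHRSY}, and Safran~\cite{Safran}
showed that they need quadratic width for the maximum function. Like Safran, we
pass to a well-chosen subset of the variables. We choose it at random, as is
customary in circuit complexity~\cite{FSS}. We also use the cancellation of
opposite faces from \cite[Lemma~5.1]{KMPS}, broken circuits as in~\cite{OT}, the
filtration of rational functions by their poles as in~\cite{BV}, and the sampling
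method of Clarkson and Shor~\cite{CS}. The new ingredient is a number attached to
polytopes that distinguishes a simplex from its negative. It is only required to
be additive on relations whose members have nearly the same sign pattern.

Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:order} we
construct the invariant for a class of rational functions, and in
Section~\ref{sec:polytopes} we transfer it to polytopes. The lower bounds are
proved in Section~\ref{sec:lower}. Throughout, $[n]=\{1,\dots,n\}$ and logarithms
are natural.

\section{An Upper Bound for the Length}
\label{sec:upper}

For $n\ge1$ and real numbers $x_0,\dots,x_n$, let
\[ \varphi_n(x_0,\dots,x_n):=\max(x_0,\dots,x_n)+(-1)^n\max(-x_0,\dots,-x_n). \]
Setting $x_0=0$ gives $f_n$.

\begin{lem}\label{lem:telescope}
We have
\begin{equation}\label{eq:telescope}
\begin{split}
 \varphi_n={}&\max(x_0,\dots,x_{n-1})+(-1)^n\max(-x_1,\dots,-x_n)\\
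 &-\sum_{i=1}^{n-1}(-1)^{n-i}\max\Bigl(0,\ \min_{j>i}x_j-\max_{j<i}x_j\Bigr).
\end{split}
\end{equation}
Furthermore, $\varphi_n$ is a signed sum of at most $3\cdot2^{n/2}$ functions
$\max_{j\in S}x_j$ or $\max_{j\in S}(-x_j)$ with $1\le|S|\le n$.
\end{lem}

\begin{proof}
Let $a_j$ be the indicator function of $[x_j,\infty)$, and let $b_j:=a_j-1$.
Telescoping gives
\begin{equation}\label{eq:ab}
 a_0\cdots a_n-b_0\cdots b_n=\sum_{i=0}^n a_0\cdots a_{i-1}\,b_{i+1}\cdots b_n .
\end{equation}
We integrate over $[-T,T]$ for large $T$. For $S\ne\emptyset$,
\[ \int_{-T}^T\prod_{j\in S}a_j=T-\max_{j\in S}x_j,\qquad
   \int_{-T}^T\prod_{j\in S}b_j=(-1)^{|S|}\Bigl(T-\max_{j\in S}(-x_j)\Bigr). \]
For $0<i<n$, the $i$-th summand of \eqref{eq:ab} is $(-1)^{n-i}$ times the
indicator function of the possibly empty interval
$[\max_{j<i}x_j,\min_{j>i}x_j)$. Comparing the terms that do not depend on $T$
yields \eqref{eq:telescope}.

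For the second claim, we eliminate the less frequent letter from each summand of
\eqref{eq:ab} before integrating. The $i$-th summand becomes a signed sum of
$2^{\min(i,n-i)}$ non-empty products in a single letter, each with at most $n$
factors. Finally, $\sum_{i=0}^n2^{\min(i,n-i)}\le3\cdot2^{n/2}$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $n\ge1$.
\begin{enumerate}
\item $L_n(f_n)\le3\cdot2^{n/2}$.
\item $q_n$ is a signed sum of at most $3\cdot2^{(n+1)/2}+1$ maxima, in each of
which the arguments have affinely independent derivatives.
\item $L_{n^2+1}(g_n)\le2$.
\end{enumerate}
\end{prop}

\begin{proof}
Part a) is contained in Lemma~\ref{lem:telescope}. For b), put $\ell_i:=x_i$ for
$i\in[n]$ and $\ell_0:=-x_1-\dots-x_n$. Since $\max_i(-\ell_i)\ge0$, we have
\begin{equation}\label{eq:q}
 \max(x_0,\ell_0,\dots,\ell_n)
 =\varphi_{n+1}(x_0,\ell_0,\dots,\ell_n)+(-1)^n\max(-\ell_0,\dots,-\ell_n)
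\end{equation}
whenever $x_0>0$. We set $x_0=1$ and apply Lemma~\ref{lem:telescope}, noting that
any $n+1$ of the functions $1,\ell_0,\dots,\ell_n$ have affinely independent
derivatives. Part c) follows from
$g_n=\max\bigl(0,\max_{i,j}(x_i-y_j)\bigr)-\max_j(-y_j)$.
\end{proof}

\begin{exa}
For $n=2$, equation \eqref{eq:telescope} reads
\[ f_2=\max(0,x_1)+\max(-x_1,-x_2)+\max(0,x_2). \]
For $q_n$, the identity \cite[Lemma~2.3]{KMPS} produces $2^{n+1}-1$ summands.
Proposition~\ref{prop:upper} lowers this number to roughly its square root by
admitting the negatives of the given arguments.
\end{exa}

\section{Reducing the Order of a Fraction}
\label{sec:order}

In this section we identify a vector $u\in\R^d$ with the linear form
$u_1z_1+\dots+u_dz_d$, and we write $\one=(1,\dots,1)$. For a subspace
$U\subseteq\R^d$, the common zero set of its elements is $U^\perp$. For
$Z\subseteq[d]$ we put
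\[ U_Z:=\{u\in U\mid u_c=0\text{ for all }c\in Z\},\qquad
   z^Z:=\prod_{c\in Z}z_c . \]

A \emph{fraction of order $j$} consists of a set $Z\subseteq[d]$ with $|Z|=j$,
linearly independent forms $w_0,\dots,w_j$, and a vector $\mu\ne0$, such that the
span $U$ of $w_0,\dots,w_j$ satisfies $U_Z=\R\mu$. We call $U$ the \emph{pole
space} and $\mu$ the \emph{label}. In equations, the fraction stands for the
rational function
\[ \frac{z^Z}{w_0\cdots w_j}. \]
The label, and in particular its sign, is part of the data.

For $\tau\in\{\pm1\}^d$, the \emph{defect} of $\mu$ with respect to $\tau$ is the
number of indices $c$ with $\tau_c\mu_c\le0$. A family of fractions is
\emph{$t$-coherent} if there is one $\tau$ with respect to which all its labels
have defect at most~$t$. We will turn a coherent linear relation into a coherent
relation of lower order, by a rule that treats each fraction separately.

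\begin{exa}
Let $d\ge2$ and $w=z_1+\dots+z_d$. Then
\[ \frac{z_1}{w(w+z_1)}=\frac1w-\frac1{w+z_1}. \]
The left side has order $1$ and label $(0,1,\dots,1)$. Its order can be reduced
because the pole space contains the vector $z_1$, which has small support. The
new labels $w$ and $w+z_1$ differ from the old one only on that support.
\end{exa}

Let $D\subseteq[d]$ and let $V\subseteq\R^D$ be a subspace. A set $X$ is
\emph{reduced} for $V$ if, for every $\nu\in V\setminus\{0\}$, it contains an
element of $\supp\nu$ other than the smallest one. The next lemma is a form of
the broken circuit theorem of Orlik and Terao~\cite{OT}.

\begin{lem}\label{lem:nbc}
The monomials $z^X$, where $X\subseteq D$ is reduced for $V$, are linearly
independent as functions on $V^\perp\subseteq\R^D$.
\end{lem}

\begin{proof}
We use induction on $|D|$, the case $D=\emptyset$ being trivial. Let $e$ be the
largest element of~$D$. If $z_e\in V$, then there are no reduced sets, so we may
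assume that $z_e$ does not vanish identically on $V^\perp$. Suppose that a
combination $P_0+z_eP_1$ of the monomials vanishes on $V^\perp$, where $P_0$ and
$P_1$ do not contain~$z_e$.

Let $V'$ be the projection of $V$ to $\R^{D\setminus\{e\}}$. Then $P_0$ vanishes
on $V'^\perp=V^\perp\cap\{z_e=0\}$. Its monomials come from sets that are reduced
for $V'$, because $e$ is the largest index. Hence $P_0=0$. Consequently $P_1$
vanishes on $V^\perp$, and thus on the projection of $V^\perp$ to
$\R^{D\setminus\{e\}}$, which is the zero set of $V_{\{e\}}$. The monomials of
$P_1$ come from sets that are reduced for $V_{\{e\}}$, so $P_1=0$.
\end{proof}

The following estimate is the argument of Clarkson and Shor~\cite{CS}, without
assumptions of general position. It uses a consequence of the upper bound
theorem~\cite{McMullen}: a polytope of dimension $i$ with at most $v$ vertices
has at most $2\binom{v}{\lfloor i/2\rfloor}$ facets.

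\begin{lem}\label{lem:count}
Let $i,t\ge1$ and $K\ge2t$. Let $(\xi_c)_{c\in\Pi}$ be vectors in a space of
dimension $i+1$, with $|\Pi|\le K$. Let $\mathcal R$ be a family of $i$-element
subsets of~$\Pi$. Assume that for each $R\in\mathcal R$ the vectors $\xi_c$,
$c\in R$, are linearly independent, and that some linear form $\mu_R$ vanishes on
them and satisfies $\mu_R(\xi_c)\le0$ for at most $t$ indices $c\in\Pi$. Then
$|\mathcal R|\le4(2tK)^{i/2}$.
\end{lem}

\begin{proof}
Form $\Pi'\subseteq\Pi$ by taking each index independently with probability
$\theta:=1/(2t)$. We say that $R$ \emph{survives} if
$R=\{c\in\Pi'\mid\mu_R(\xi_c)\le0\}$. This has probability at least
$\theta^i(1-\theta)^t\ge\theta^i/2$.

Suppose that some $R$ survives. If $\Pi'=R$, then it is the only survivor.
Otherwise the vectors indexed by $\Pi'$ span the space, and a small perturbation
of $\mu_R$ is positive on all of them. They generate the cone over an
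$i$-dimensional polytope, and distinct survivors give distinct facets. In either
case there are at most $2\binom{|\Pi'|}{l}$ survivors, where
$l=\lfloor i/2\rfloor$. Taking expectations, we get
\[ |\mathcal R|\,\theta^i/2\le2\binom{|\Pi|}{l}\theta^l\le2(K\theta)^{i/2}.
   \qedhere \]
\end{proof}

For the next two lemmas, we fix integers $j,t\ge1$, set
\[ J:=j+1,\qquad M:=72J^5t,\qquad K:=JM,\qquad t':=73J^7t\ge t+JK, \]
and assume $d>t'$. For each subspace $U\subseteq\R^d$ of dimension $J$, we fix a
set $D=D(U)$ such that, with $V:=U\cap\R^D$,
\begin{equation}\label{eq:gap}
 |D|\le JK\qquad\text{and}\qquad
 |\supp u\setminus D|>K\quad\text{for all }u\in U\setminus V.
\end{equation}
To find $D$, start with the empty set and add the support of a violating vector
$u$ as long as there is one. Each step adds at most $K$ indices and increases
$\dim V$.

\begin{lem}\label{lem:indep}
Let $U,D,V$ be as above and let $\tau\in\{\pm1\}^d$. Let $\mathcal Z$ consist of
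all $j$-element sets $Z\subseteq[d]$ such that $Z$ is reduced for $V$, and $U_Z$
is spanned by a vector $\mu$ with $\tau_c\mu_c\le0$ for at most $t$ indices
$c\notin D$. Then the monomials $z^Z$, $Z\in\mathcal Z$, are linearly independent
on $U^\perp$.
\end{lem}

\begin{proof}
After changing the signs of coordinates, we may assume $\tau=\one$. Let
$C:=[d]\setminus D$, and let $\bar U$ be the projection of $U$ to $\R^C$. Its
zero set $\bar U^\perp\subseteq\R^C$ is contained in $U^\perp$. Suppose that a
non-trivial combination $P$ of the monomials vanishes on $U^\perp$.

Step 1: we remove the variables in $D$. Write the part of $P$ that has the
highest degree in the variables $z_c$, $c\in C$, as $\sum_{X\subseteq D}z^XP_X$,
where each $P_X$ is a homogeneous polynomial in those variables. For
$z\in U^\perp$ and $z'\in\bar U^\perp$, the polynomial
$\kappa\mapsto P(z+\kappa z')$ is zero. Its top coefficient gives
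$\sum_Xz^XP_X(z')=0$. The projection of $U^\perp$ to $\R^D$ is $V^\perp$, and the
sets $X$ that occur are reduced for~$V$. By Lemma~\ref{lem:nbc}, every $P_X$
vanishes on $\bar U^\perp$. We fix $X$ with $P_X\ne0$ and a monomial $z^S$ that
occurs in $P_X$.

Step 2: the monomial $z^S$ has to be cancelled. Call $B\subseteq C$ a
\emph{basis} if the projection $\bar U\to\R^B$ is bijective. If $B$ is a basis
disjoint from $S$, then there is $z'\in\bar U^\perp$ whose entries are $1$ on $S$
and $0$ outside $S\cup B$. Since $P_X(z')=0$, the polynomial $P_X$ contains a
monomial $z^{S'}$ with $S'\ne S$ and $S'\subseteq S\cup B$. We call such an $S'$
a \emph{rival} for~$B$. It satisfies $|S'|=|S|$. To reach a contradiction, we
find a basis disjoint from $S$ that has no rival.

Step 3: we choose a random basis. By \eqref{eq:gap}, the set $C$ still contains a
basis after any $K$ of its elements are deleted. As $j+(M-1)J\le K$, there are
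$M$ pairwise disjoint bases that avoid~$S$. Let $\Pi$ be their union, so that
$|\Pi|\le K$. Start with $B=\emptyset$. While $\bar U_B\ne0$, add to $B$ an index
chosen uniformly among those $c\in\Pi$ for which the $c$-th coordinate is not
identically zero on $\bar U_B$. Each of the $M$ bases contains such an index. The
process ends with a basis after at most $J$ steps. Hence a given $i$-element
subset of $\Pi$ is contained in $B$ with probability at most $(J/M)^i$.

Step 4: we count the possible rivals. They have the form $S_0\cup R$ with
$S_0\subseteq S$, $R\subseteq\Pi$, $|R|=|S\setminus S_0|=i\ge1$, and
$X\cup S_0\cup R\in\mathcal Z$. For given $i$, there are at most $J^i$ choices
of~$S_0$. If some $R$ exists for $S_0$, then $W:=U_{X\cup S_0}$ has dimension
$i+1$, because $|X\cup S_0|=j-i$ and $\dim W_R=1$. Let $\xi_c\in W^*$ be the
$c$-th coordinate function. The sets $R$ satisfy the hypothesis of
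Lemma~\ref{lem:count}, where $\mu_R$ is the generator of $W_R$ provided by the
definition of~$\mathcal Z$. Therefore the expected number of rivals for $B$ is at
most
\[ \sum_{i\ge1}J^i\cdot4(2tJM)^{i/2}\Bigl(\frac JM\Bigr)^i
   =4\sum_{i\ge1}\Bigl(\frac{2tJ^5}{M}\Bigr)^{i/2}
   =4\sum_{i\ge1}6^{-i}=\frac45 . \]
So some outcome $B$ has no rival.
\end{proof}

\begin{lem}\label{lem:exchange}
Let $F=z^Z/(w_0\cdots w_j)$ be a fraction with pole space $U$ whose label $\mu$
has at most $t$ zero entries. With $D,V$ as above, there is a decomposition
\[ F=\frac{\rho}{w_0\cdots w_j}+\sum_l\beta_lG_l,\qquad\beta_l\in\R, \]
with the following properties.
\begin{enumerate}
\item $\rho$ is a linear combination of monomials $z^{Z'}$, where $|Z'|=j$, the
set $Z'$ is reduced for $V$, and $U_{Z'}$ is spanned by an element of $\mu+V$.
\item Each $G_l$ is a fraction of order $j-1$ with label in $\mu+V$.
\end{enumerate}
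\end{lem}

\begin{proof}
Since $d>t+|D|$, we have $\mu\notin V$. Call a $j$-element set $Z'$
\emph{admissible} if $U_{Z'}=\R\mu'$ for some $\mu'\in\mu+V$. The set $Z$ is
admissible. Suppose that an admissible set $Z'$ is not reduced. Then there is
$\nu\in V\setminus\{0\}$ with $Z'\cap\supp\nu\subseteq\{c\}$, where
$c=\min\supp\nu$. As $\nu\notin\R\mu'$, we have $c\in Z'$. Normalize $\nu_c=1$
and put $Y:=Z'\setminus\{c\}$. The space $U_Y$ has dimension at most two, so
$\mu'$ and $\nu$ form a basis of it. We rewrite
\begin{equation}\label{eq:exchange}
 z^{Z'}=\nu z^Y-\sum_{e\in\supp\nu\setminus\{c\}}\nu_e\,z^{Y\cup\{e\}}.
\end{equation}
Each set $Y\cup\{e\}$ is admissible, with generator $\mu'-(\mu'_e/\nu_e)\nu$, and
the sum of its elements exceeds that of~$Z'$. So repeated use of
\eqref{eq:exchange} terminates. It expresses $z^Z$ as a polynomial $\rho$
satisfying a) plus a linear combination of products $\nu z^Y$ as above.

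For such a product, write $\nu=\sum_ia_iw_i$. Then
\[ \frac{\nu z^Y}{w_0\cdots w_j}
   =\sum_{i:\,a_i\ne0}a_i\,\frac{z^Y}{\prod_{l\ne i}w_l}. \]
If $a_i\ne0$, then the forms $w_l$, $l\ne i$, span a hyperplane of $U$ that does
not contain~$\nu$. It meets $U_Y$ in a line spanned by a vector $\mu'+\kappa\nu$.
With this vector as label, the $i$-th quotient is a fraction as required in~b).
\end{proof}

\begin{prop}\label{prop:lambda}
Let $s\ge1$ be an integer and $d>2(4s)^{7s}$. One can assign a real number
$\lambda(F)$ to every fraction $F$ so that the following holds.
\begin{enumerate}
\item If $F=1/w$ has order $0$, then $\lambda(F)=1/\kappa$ if $w=\kappa\one$ and
the label is a positive multiple of $\one$, and $\lambda(F)=0$ otherwise.
\item If the fractions $F_i$ have order at most $s$ and form a finite
$s$-coherent family, then $\sum_i\alpha_iF_i=0$ implies
$\sum_i\alpha_i\lambda(F_i)=0$.
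\end{enumerate}
\end{prop}

\begin{proof}
Put $t_s:=s$ and $t_{j-1}:=73(j+1)^7t_j$ for $j=s,\dots,1$. Then
\[ t_0\le s\bigl(73(2s)^7\bigr)^s=s\,(73/128)^s(4s)^{7s}\le(4s)^{7s}<d/2 . \]
We construct maps $\lambda_0,\dots,\lambda_s$ satisfying a), such that
$\lambda_j$ preserves all $t_j$-coherent relations among fractions of order at
most~$j$. Then $\lambda:=\lambda_s$ proves the claim.

Define $\lambda_0$ by a), and as zero in higher orders. In a relation of
order~$0$, the terms with a pole along $z_1+\dots+z_d=0$ cancel among themselves.
Their labels are multiples of~$\one$. The defects of $\one$ and $-\one$ add up to
$d>2t_0$, so in a $t_0$-coherent relation these multiples are all positive or all
negative. In both cases $\lambda_0$ preserves the relation.

Now let $j\ge1$. We use the previous two lemmas with $t=t_j$ and $t'=t_{j-1}$.
For each fraction $F$ of order $j$ whose label has at most $t$ zero entries, we
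fix a decomposition as in Lemma~\ref{lem:exchange} and define
\[ \lambda_j(F):=\sum_l\beta_l\lambda_{j-1}(G_l). \]
For all other fractions, $\lambda_j:=\lambda_{j-1}$. Note that these choices do
not involve a sign vector~$\tau$.

Consider a relation $\sum_i\alpha_iF_i=0$ of order at most $j$ that is
$t$-coherent with respect to~$\tau$. Fix a subspace $U$ of dimension $J$. Let $I$
be the set of indices $i$ such that $F_i$ has pole space $U$, and write
$F_i=z^{Z_i}/W_i$ for $i\in I$. Take a generic point $z\in U^\perp$ and a generic
point $z'\in\R^d$. A form in one of the denominators vanishes at $z$ if and only
if it belongs to~$U$. For $i\notin I$, at most $j$ of the forms of $F_i$ belong
to~$U$. Therefore
\[ 0=\lim_{\kappa\to0}\kappa^{J}\sum_i\alpha_iF_i(z+\kappa z')
    =\sum_{i\in I}\alpha_i\frac{z^{Z_i}}{W_i(z')}
    =\sum_{i\in I}\alpha_i\frac{\rho_i(z)}{W_i(z')}. \]
Here $\rho_i$ is the polynomial in the decomposition of $F_i$, and the last
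equality holds because the forms $\nu$ in \eqref{eq:exchange} vanish on
$U^\perp$. For fixed $z'$, the right side is a polynomial that vanishes on
$U^\perp$. Adding an element of $V$ to a label does not change it outside $D$, so
Lemma~\ref{lem:indep} applies to the monomials of this polynomial, and all its
coefficients are zero. Since $z'$ was generic, $\sum_{i\in I}\alpha_i\rho_i/W_i$
is the zero rational function.

This holds for each $U$. Hence the relation remains true when every fraction of
order $j$ is replaced by its sum $\sum_l\beta_lG_l$. The new relation has order
at most $j-1$, and its labels have defect at most $t+JK\le t_{j-1}$ with respect
to~$\tau$. Applying $\lambda_{j-1}$ gives $\sum_i\alpha_i\lambda_j(F_i)=0$.
\end{proof}

\section{Fractions and Convex Polytopes}
\label{sec:polytopes}

All polytopes are convex and non-empty. The support function of
$Q\subseteq\R^d$ is $h_Q(x)=\max_{v\in Q}\langle v,x\rangle$. As in~\cite{KMPS},
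a polytope has \emph{zero volume} if it lies in a hyperplane. We write
$\Delta_d:=\conv(0,e_1,\dots,e_d)$ and assume $d\ge2$.

We pass from functions to fractions by the standard technique of exponential
integrals over cones, see~\cite{Barvinok}. Let $h\colon\R^d\to\R$ be positively
homogeneous and piecewise linear. Choose a complete simplicial fan such that $h$
is linear on each cone. If a maximal cone $C$ is generated by $-w_1,\dots,-w_d$,
then
\begin{equation}\label{eq:laplace}
 \int_Ch(x)e^{\langle x,z\rangle}\,dx
 =\frac{|\det(w_1,\dots,w_d)|}{w_1(z)\cdots w_d(z)}
  \sum_{i=1}^d\frac{h(-w_i)}{w_i(z)}
\end{equation}
on the open set where all $w_i(z)$ are positive. Let $\Phi(h)$ be
$z_1\cdots z_d$ times the sum of these rational functions over all maximal cones.
When $C$ is subdivided, the integrals over the parts converge on the same open
set and add up to \eqref{eq:laplace}. Passing to common refinements, we see that
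$\Phi(h)$ does not depend on the fan and that $\Phi$ is linear. We abbreviate
$\Phi(h_Q)$ to $\Phi(Q)$.

\begin{lem}\label{lem:phi}
Let $Q\subseteq\R^d$ be a polytope.
\begin{enumerate}
\item If $Q$ has zero volume, then $\Phi(Q)=0$.
\item If $\Sigma_1,\dots,\Sigma_l$ are the $d$-simplices of a triangulation of a
$d$-dimensional polytope $Q$, then $\Phi(Q)=\sum_i\Phi(\Sigma_i)$.
\item Let $Q=\{v\mid w_i(v)\ge-b_i,\ i=0,\dots,d\}$ be a $d$-simplex, with the
inequalities scaled so that $\sum_iw_i=0$ and $\sum_ib_i=1$. Then
\[ \Phi(Q)=-|\det(w_1,\dots,w_d)|\,\frac{z_1\cdots z_d}{w_0\cdots w_d}. \]
\end{enumerate}
\end{lem}

\begin{proof}
a) Let $u$ be a normal vector of a hyperplane containing $Q$. Then
$h_Q(x+\kappa u)=h_Q(x)+\kappa h_Q(u)$ for all $\kappa\in\R$. So we may use the
cones $C\pm\R_{\ge0}u$, where $C$ runs through a suitable fan in $u^\perp$. By
\eqref{eq:laplace}, the two cones over $C$ give opposite contributions.

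b) Support functions obey the inclusion-exclusion formula
$h_Q=\sum_I(-1)^{|I|-1}h_{\Sigma_I}$. Here $\Sigma_I=\bigcap_{i\in I}\Sigma_i$,
and $I$ runs through the non-empty sets with $\Sigma_I\ne\emptyset$; see for
instance \cite[Lemma~2]{BHRSY}. By a), only the terms with $|I|=1$ contribute
to~$\Phi(Q)$.

c) Each maximal cone of the normal fan omits one of the rays $-w_0,\dots,-w_d$.
The determinants of these cones have the same absolute value, and
$h_Q(-w_i)=b_i$. It remains to compute
\[ \sum_{l=0}^dw_l\sum_{i\ne l}\frac{b_i}{w_i}
   =\sum_{i=0}^d\frac{b_i}{w_i}(-w_i)=-1. \qedhere \]
\end{proof}

Let $\tau\in\{\pm1\}^d$. We call a polytope $Q\subseteq\R^d$
\emph{$(r,\tau)$-sparse} if there are a point $o$ and a set $A\subseteq[d]$ with
$|A|\le r$ such that every vertex $v$ has the following property: there is at
most one index $c\notin A$ with $v_c\ne o_c$, and for this index
$\tau_c(v_c-o_c)>0$.

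\begin{lem}\label{lem:simplex}
To every $d$-simplex $\Sigma\subseteq\R^d$ with a facet parallel to a coordinate
hyperplane, one can assign a fraction $F(\Sigma)$ and a number $\gamma(\Sigma)$
with $\Phi(\Sigma)=\gamma(\Sigma)F(\Sigma)$, such that the following holds. If a
$d$-simplex $\Sigma$ is $(r,\tau)$-sparse and $2r+1<d$, then $F(\Sigma)$ is
defined, and both its order and the defect of its label with respect to $\tau$
are at most $2r+1$.
\end{lem}

\begin{proof}
Describe $\Sigma$ as in Lemma~\ref{lem:phi}c). Any $d$ of the forms $w_i$ are
linearly independent. Let $Z$ be the set of indices $c$ such that no $w_i$ is a
multiple of $z_c$, and let $j:=|Z|<d$. For $c\notin Z$, exactly one $w_i$ has the
form $\mu_cz_c$; for $c\in Z$ we put $\mu_c:=0$. Number the other forms as
$w_0,\dots,w_j$, and let $U$ be their span. Then
$\mu=-(w_0+\dots+w_j)\in U_Z$. This vector spans $U_Z$, because the linear
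relation among $w_0,\dots,w_d$ is unique up to a factor. By
Lemma~\ref{lem:phi}c), $\Phi(\Sigma)$ is a multiple of the fraction
$F(\Sigma):=z^Z/(w_0\cdots w_j)$ with label~$\mu$.

Now let $\Sigma$ be sparse, with $o$ and $A$ as in the definition. For each
$c\notin A$ there is a vertex with $v_c\ne o_c$, and different indices use
different vertices. As there are $d+1$ vertices, at most $|A|+1$ of these indices
use more than one. For each of the other indices $c\notin A$, the hyperplane
$v_c=o_c$ contains a facet, and the remaining vertex lies on the side given
by~$\tau_c$. So $c\notin Z$ and $\tau_c\mu_c>0$ for all but at most $2r+1$
indices~$c$.
\end{proof}

\begin{prop}\label{prop:Lambda}
Let $r\ge0$ be an integer, $s:=2r+1$, and $d>2(4s)^{7s}$. There is a real
function $\Lambda$ on the polytopes in $\R^d$ with the following properties.
\begin{enumerate}
\item $\Lambda(\Delta_d)=1$, $\Lambda(-\Delta_d)=0$, and $\Lambda$ vanishes on
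polytopes of zero volume.
\item Suppose that $\sum_i\alpha_ih_{Q_i}=0$, and that there is one $\tau$ such
that every $Q_i$ is $(r,\tau)$-sparse or has zero volume. Then
$\sum_i\alpha_i\Lambda(Q_i)=0$.
\end{enumerate}
\end{prop}

\begin{proof}
If $Q$ is $d$-dimensional and $(r,\tau)$-sparse for some $\tau$, we fix a
triangulation of $Q$ without new vertices and put
\[ \Lambda(Q):=\sum_\Sigma\gamma(\Sigma)\lambda(F(\Sigma)), \]
summing over its $d$-simplices. These are $(r,\tau)$-sparse for every $\tau$ for
which $Q$ is. For all other polytopes, $\Lambda(Q):=0$.

For $\Delta_d$ we have $w_0=-\one$, the label is $\one$, and $\gamma=-1$. Hence
$\Lambda(\Delta_d)=1$. For $-\Delta_d$ the order is $0$ and the label is $-\one$,
hence $\Lambda(-\Delta_d)=0$.

To prove b), we apply $\Phi$ to the given relation. By Lemmas~\ref{lem:phi}
and~\ref{lem:simplex}, the result is an $s$-coherent relation among the fractions
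$F(\Sigma)$, and these have order at most~$s$. It is preserved by $\lambda$,
according to Proposition~\ref{prop:lambda}.
\end{proof}

\section{A Lower Bound for the Length}
\label{sec:lower}

The summands of a representation need not be sparse. If there are few of them,
however, we can make them sparse by passing to faces.

Let $E\subseteq[n]$ and $\sigma\in\{\pm1\}^{[n]\setminus E}$. Given a polytope
$Q\subseteq\R^n$, we go through the indices $c\notin E$ in increasing order, each
time replacing the current polytope by its face on which $\sigma_cv_c$ is
minimal. On the final face, all coordinates outside $E$ are constant. Its
projection to $\R^E$ is denoted by $Q^\sigma$. Both operations commute with
Minkowski sums and positive dilations. After moving the negative terms of a
relation to the other side, we therefore see that
\begin{equation}\label{eq:faces}
 \sum_i\alpha_ih_{Q_i}=0\quad\Longrightarrow\quad\sum_i\alpha_ih_{Q_i^\sigma}=0.
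\end{equation}
We write $\sgn\sigma$ for the product of the entries of~$\sigma$. The next lemma
iterates the cancellation used in \cite[Lemma~5.1]{KMPS}.

\begin{lem}\label{lem:alternate}
Let $Q\subseteq\R^n$ have zero volume, and let $\Lambda$ be any real function on
the polytopes in $\R^E$ that vanishes on those of zero volume. Then
$\sum_\sigma\sgn(\sigma)\Lambda(Q^\sigma)=0$.
\end{lem}

\begin{proof}
Only those $\sigma$ with $\dim Q^\sigma=|E|$ matter. For them, the dimension
drops by at most $n-1-|E|$ in the course of $n-|E|$ steps. So there is a first
index $c\notin E$ such that $v_c$ is constant on the current face. Changing the
sign of $\sigma_c$ changes none of the faces. This defines an involution that
preserves $Q^\sigma$ and reverses $\sgn\sigma$.
\end{proof}

\begin{lem}\label{lem:restrict}
Let $Q_1,\dots,Q_N\subseteq\R^n$ be polytopes with at most $k$ vertices each. Let
$m\ge1$ be an integer and $0<p<1$, and put $\eta:=p\sqrt k$. Assume
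\[ pn\ge8,\qquad\eta\le1/2,\qquad Nk\eta^m\le1/8 . \]
Then there is $E\subseteq[n]$ with $|E|\ge pn/2$ and the following property. For
every $\sigma\in\{\pm1\}^{[n]\setminus E}$ there is $\tau\in\{\pm1\}^E$ such that
each $Q_i^\sigma$ is $(4m,\tau)$-sparse or has zero volume.
\end{lem}

\begin{proof}
Consider a vertex $o$ of one of the polytopes $Q_i$. We regard $i$ as part of the
data, so there are at most $Nk$ choices. A \emph{core} of $o$ is the union of a
possibly empty sequence of sets $\supp(v-o)$, with $v$ a vertex of $Q_i$, in
which every member has at least two elements outside the union of its
predecessors. A core with at most $a$ elements is a union of exactly
$\lfloor a/2\rfloor$ sets $\supp(v-o)$, where we pad with $v=o$. Hence $o$ has at
most $k^{a/2}$ such cores.

For a core $A$ of $o$, let $P^+(o,A)$ be the set of indices $c\notin A$ for which
$Q_i$ has a vertex $v$ with
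\[ \supp(v-o)\setminus A=\{c\}\qquad\text{and}\qquad v_c>o_c . \]
Define $P^-(o,A)$ in the same way with $v_c<o_c$. The \emph{conflict set} of two
pairs $(o,A)$ and $(o',A')$, which may coincide, is
\[ \bigl(P^+(o,A)\cap P^-(o',A')\bigr)\cup\bigl(P^-(o,A)\cap P^+(o',A')\bigr). \]
None of these sets depends on $E$.

We put each index into $E$ independently with probability $p$, and we exclude
three events. The probability that $E$ contains a core with at least $m$ elements
is at most
\[ Nk\sum_{a\ge m}k^{a/2}p^a\le2Nk\eta^m\le1/4 . \]
The probability that $E$ contains a conflict set with at least $2m$ elements,
coming from two cores with fewer than $m$ elements each, is at most
\[ (Nk\cdot k^{m/2})^2p^{2m}=(Nk\eta^m)^2\le1/64 . \]
By Chebyshev's inequality, $|E|<pn/2$ has probability at most $4/(pn)\le1/2$. We
fix $E$ such that none of the three events occurs.

Let $\sigma$ be given. For each $i$ such that $Q_i^\sigma$ has positive volume,
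choose a vertex $o_i$ of the final face of $Q_i$, and a core $A_i$ of $o_i$ that
is maximal among the cores contained in~$E$. Then $|A_i|<m$. Every vertex $v$ of
the final face satisfies $\supp(v-o_i)\subseteq E$. By maximality, this support
has at most one element outside~$A_i$.

Write $P_i^\pm:=P^\pm(o_i,A_i)$, and suppose that $c\in P_i^\pm\setminus E$, as
witnessed by a vertex~$v$. Outside $E$, the vertices $v$ and $o_i$ differ only in
the coordinate~$c$. So both are still present when $c$ is processed. Since $o_i$
is kept, $\sigma_c=\pm1$, with the same sign as in $P_i^\pm$. It follows that the
conflict set $X_{il}$ of $(o_i,A_i)$ and $(o_l,A_l)$ is contained in $E$, and
hence $|X_{il}|<2m$.

If all $Q_i^\sigma$ have zero volume, then any $\tau$ will do. Otherwise, say
that $Q_1^\sigma$ has positive volume. No coordinate is constant on it, so
$E\setminus A_1\subseteq P_1^+\cup P_1^-$. Put $\tau_c:=1$ for $c\in E\cap P_1^+$
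and $\tau_c:=-1$ for the other $c\in E$. Let $Q_i^\sigma$ have positive volume,
and let $v$ be a vertex of the final face of~$Q_i$. If
$c\in E\setminus(A_1\cup A_i)$ and $\tau_c(v-o_i)_c<0$, then $c\in X_{1i}$. Thus
the projection of $o_i$ and the set $A_1\cup A_i\cup X_{1i}$ show that
$Q_i^\sigma$ is $(4m,\tau)$-sparse.
\end{proof}

We call a maximum of affine-linear functions on $\R^n$ \emph{flat} if the
derivatives of its arguments lie in an affine hyperplane. Every maximum with at
most $n$ arguments is flat.

\begin{thm}\label{thm:main}
Let $0<\varepsilon<1$, and let $n$ be sufficiently large in terms
of~$\varepsilon$. If $f_n$ is a linear combination of $N$ flat maxima with at
most $n^{2-\varepsilon}$ arguments each, then
\[ N\ge n^{\varepsilon^2\log n/(1300\log\log n)} . \]
In particular, $L_n(f_n)\ge n^{\Omega(\log n/\log\log n)}$.
\end{thm}

\begin{proof}
Near the origin, the $i$-th maximum equals a constant plus $h_{Q_i}$, where $Q_i$
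is the convex hull of the derivatives of the arguments that are maximal at the
origin. The constants cancel because $f_n(0)=0$. By homogeneity, we obtain on all
of $\R^n$ a relation
\begin{equation}\label{eq:relation}
 h_{\Delta_n}+(-1)^nh_{-\Delta_n}=\sum_{i=1}^N\alpha_ih_{Q_i}.
\end{equation}
The polytopes $Q_i$ have zero volume, and all $N+2$ polytopes have at most
$k:=n^{2-\varepsilon}$ vertices. Put
\[ p:=n^{-1+\varepsilon/4},\qquad\eta:=p\sqrt k=n^{-\varepsilon/4},\qquad
   m:=\Bigl\lfloor\frac{\varepsilon\log n}{300\log\log n}\Bigr\rfloor . \]
For large $n$ we have $pn\ge8$, $\eta\le1/2$ and $m\ge1$. We claim that
$(N+2)k\eta^m>1/8$. This gives $N+2>n^{\varepsilon m/4-2}/8$, and the stated
bound follows for large~$n$.

Suppose that the claim is false. Then Lemma~\ref{lem:restrict}, applied to all
$N+2$ polytopes, provides a set $E$ of size $d\ge n^{\varepsilon/4}/2$. Let
$r:=4m$ and $s:=2r+1\le9m$. For large $n$,
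\[ (4s)^{7s}\le(36m)^{63m}\le(\log n)^{63m}\le n^{0.21\varepsilon}<d/2 . \]
So Proposition~\ref{prop:Lambda} gives a function $\Lambda$ on the polytopes in
$\R^E=\R^d$. By \eqref{eq:faces}, \eqref{eq:relation} and the choice of $E$, this
one function satisfies
\begin{equation}\label{eq:each}
 \Lambda(\Delta_n^\sigma)+(-1)^n\Lambda((-\Delta_n)^\sigma)
 =\sum_{i=1}^N\alpha_i\Lambda(Q_i^\sigma)\qquad\text{for every }\sigma .
\end{equation}
The polytope $\Delta_n^\sigma$ equals $\Delta_d$ if all entries of $\sigma$ are
$+1$, and it is a point otherwise. The polytope $(-\Delta_n)^\sigma$ is
$-\Delta_d$ or a point. So the left side of \eqref{eq:each} is $1$ for
$\sigma=(1,\dots,1)$ and $0$ for all other~$\sigma$. We multiply by $\sgn\sigma$
and sum over~$\sigma$. The left side gives $1$, while the right side gives $0$ by
Lemma~\ref{lem:alternate}. This contradiction proves the claim.

The bound for $L_n(f_n)$ is obtained by taking $\varepsilon=1/2$.
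\end{proof}

\begin{rem}
The bound $n^{2-\varepsilon}$ on the number of arguments cannot be replaced
by~$n^2$. The $i$-th maximum in the sum in \eqref{eq:telescope} equals
\[ \max\Bigl(0,\max_{a<i<b}(x_a-x_b)\Bigr)-\max_{a<i<b}(x_a-x_b), \]
and both terms are flat because they do not contain~$x_i$. Hence $f_n$ is a
signed sum of $2n$ flat maxima with at most $n^2/4+1$ arguments.
\end{rem}

\begin{cor}\label{cor:g}
Fix $0<\varepsilon<1$. If $k\le n^{2-\varepsilon}$, then
$L_k(g_n)\ge n^{\Omega(\log n/\log\log n)}$, where the implied constant depends
on~$\varepsilon$.
\end{cor}

\begin{proof}
Let $L:=L_k(g_n)$ be finite, and set $x_0=0$ in \eqref{eq:telescope}. The $i$-th
maximum in the sum equals
\[ \max\bigl(x_0,\dots,x_{i-1},\min(x_{i+1},\dots,x_n)\bigr)
   -\max(x_0,\dots,x_{i-1}). \]
The first term arises from $g_n$ by substitution, with some arguments repeated.
So it is a linear combination of $L$ maxima with at most $k$ arguments, and these
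are flat because they do not contain~$x_i$. In total, $f_n$ is a linear
combination of $(n-1)(L+1)+2$ flat maxima with at most $n^{2-\varepsilon}$
arguments. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:q}
Suppose that $q_n$ is a linear combination of $N$ maxima of affine-linear
functions, and that in each of these maxima the arguments have affinely
independent derivatives. Then $N\ge n^{\Omega(\log n/\log\log n)}$.
\end{cor}

\begin{proof}
Write $q_n=\sum_i\alpha_ih_i$. Multiplying the constant terms of all arguments by
a new variable $x_0$ turns $h_i$ into a maximum $\tilde h_i$ of at most $n+1$
linear forms on $\R^{n+1}$. With the notation of \eqref{eq:q}, the function
\[ \delta:=\varphi_{n+1}(x_0,\ell_0,\dots,\ell_n)
   +(-1)^n\max(-\ell_0,\dots,-\ell_n)-\sum_i\alpha_i\tilde h_i \]
vanishes for $x_0>0$. We show that it vanishes everywhere.

Affine-linear functions with affinely independent derivatives take a common value
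at some point. So the arguments of $\tilde h_i$ agree at a point $u\in\R^{n+1}$
with $x_0$-coordinate $1$, and $\tilde h_i$ is affine-linear on every line with
direction~$u$. The same is true for a maximum of at most $n+1$ of the forms
$x_0,\ell_0,\dots,\ell_n$, or of their negatives. By Lemma~\ref{lem:telescope},
$\delta$ is a linear combination of finitely many functions of this kind. Hence
it is annihilated by a product $\prod_u(T_u-1)^2$, where $T_u$ is the shift
by~$u$. Expanding this product expresses each value of $\delta$ by values at
points whose $x_0$-coordinate is larger by at least~$1$. Induction on $l$ shows
that $\delta=0$ for $x_0>-l$, for all $l\ge0$.

The forms $\ell_0-x_0,\dots,\ell_n-x_0$ are coordinates on $\R^{n+1}$. In these
coordinates, $\varphi_{n+1}(x_0,\ell_0,\dots,\ell_n)$ differs from $f_{n+1}$ by a
linear function. Thus $\delta=0$ gives $L_{n+1}(f_{n+1})\le N+2$, and
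Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusion}

Lowering the arity of an exact representation from $n+1$ to $n$ can raise the
number of summands from two to $n^{\Omega(\log n/\log\log n)}$, even if arbitrary
real arguments are allowed. No algorithm whose summands have affinely independent
derivatives, as those of \textit{reduceMax} do, can have output of polynomial
size on all maxima of $n+2$ affine-linear functions. For $g_n$, the least arity
that permits polynomially many summands is $n^{2-o(1)}$.

Two questions remain open. The first is the true growth of $L_n(f_n)$, since our
lower bound is quasi-polynomial and our upper bound is exponential. The main loss
occurs in Proposition~\ref{prop:lambda}, where the bound on the defect is
multiplied by a polynomial factor each time the order drops by one. The second is
whether Corollary~\ref{cor:q} extends to all maxima with at most $n+1$ arguments.
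Our proof uses that the arguments of each summand agree at some point.

\end{document}
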